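# Bayesian Optimization with Fewer Evaluations than Groups: Message Passing Is Near-Optimal for Additive Models with Many Weak Overlaps

Claude

*Autonomous unpublished manuscript*

## Abstract

Additive Gaussian process models with overlapping groups are a standard tool for high-dimensional Bayesian optimization. When each variable lies in many groups, junction trees can be intractable, and the number of groups $M$ can far exceed the evaluation budget. We determine what can be achieved in this regime. Consider $D$ variables with domains of bounded size, and a known additive prior with groups of bounded size and arbitrary kernels, in which each pair of variables interacts weakly. We show that a message passing algorithm using $O(D)$ evaluations is optimal among all adaptive algorithms over a long range of budgets, up to a small error per variable. For equally weighted pairwise groups on any regular graph of sufficiently large constant degree, this range runs from order $D$ to order $M$. The converse allows noiseless evaluations and unlimited computation. The algorithm tolerates noise comparable to the effect of one variable. Given a plan that depends only on the prior, it runs in polynomial time regardless of treewidth. For pairwise white-noise kernels with many values per variable, we reduce the optimal value on such graphs to an explicit vertex ordering problem.

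## 1 Introduction

Bayesian optimization (BO) searches for a good input to an expensive function $f$ by placing a Gaussian process (GP) prior on it and choosing evaluations sequentially. In high dimension the prior must carry some structure. Rolland, Scarlett, Bogunovic and Cevher [1] model $f$ as a sum of $M$ independent terms, each depending on a small group of the $D$ variables, and they allow the groups to overlap. Their method maximizes an acquisition function on a junction tree of the dependency graph.

Overlap has two costs. The junction tree takes time exponential in the treewidth, and learning all the terms generally takes order $M$ evaluations, which may be far more than $D$. What is the best value that any method can reach before it can afford to learn the terms? Does reaching it require expensive global computation? We answer both questions when each variable interacts weakly with many others.

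### 1.1 Related Work

Kandasamy et al. [2] studied additive BO with disjoint groups, and overlapping groups were introduced in [1, 3]. Later methods control computation through trees [4], random trees [5] or decentralized optimization [6]. Amin et al. [7] studied bandits on graphs of bounded treewidth. Guarantees in this area are upper bounds in terms of the number of parameters or the information gain [8]. They do not identify the best value available with fewer than $M$ evaluations.

The closest results concern mean-field spin glasses, which are additive GPs on complete hypergraphs with symmetric kernels. Following Subag [9], Montanari [10] and El Alaoui, Montanari and Sellke [11] developed incremental message passing, whose value solves a martingale control problem. Our algorithm builds on this idea. Huang and Sellke [12] proved matching hardness for even models, for algorithms that are Lipschitz or overlap concentrated. They also treated spherical models with finitely many species [13], where the order in which species are processed matters. Our converse restricts only the number of measurements, and needs no symmetry of the graph or the kernels. Query lower bounds for the rotation-invariant problem of principal component analysis appear in [14].

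The proof uses a hypergraph version of the pinning lemma [15, 16], Talagrand's transport inequality [17], and a discrete form of stochastic localization [18].

### 1.2 Contributions

For known priors with bounded domains, bounded group sizes and weak pairwise overlaps, we obtain the following.

- We define a variational quantity $\mathrm{MP}_K$ from the groups and kernels. We give an algorithm that attains it up to $\varepsilon D$ with $O((1+\eta^2)D)$ evaluations, where $\eta^2$ is the noise variance in the units of Section 2.
- We prove that no algorithm exceeds it by $\varepsilon D$ with $o(D/\rho)$ evaluations, where $\rho$ bounds the overlap of any two variables. For equally weighted pairwise groups on a regular graph, $D/\rho=2M$.
- For pairwise white-noise kernels on regular graphs, we evaluate the optimum when the degree and the domain size are large. High-dimensional grids can then be nearly maximized with $O(D)$ evaluations, whereas some graphs of the same degree and much smaller treewidth need $\Omega(M)$.

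## 2 Additive GP Model

Each of the $D$ variables takes values in $[q]=\{1,\dots,q\}$. An evaluation at $x$ returns $f(x)$ plus independent $\mathcal N(0,\eta^2)$ noise, where $\eta\ge0$.

**Additive structure:** Let $\mathcal E$ be a collection of $M$ nonempty subsets of $[D]$, each of size at most $d$. We take
$$f(x)=\sum_{e\in\mathcal E}f_e(x_e),$$
where the $f_e$ are independent centered GPs with arbitrary known kernels $\kappa_e$.

**Dependency graph:** Two variables are adjacent if they share a group. Let $\Delta\ge3$ bound the degrees of this graph, and put $w_e=\max_x\kappa_e(x,x)$. We assume, for some $\rho>0$, that
$$\sum_{e\ni i}w_e\le1\quad\text{for all }i,\qquad w_{ij}:=\sum_{e\ni i,j}w_e\le\rho\quad\text{for all }i\ne j.\tag{1}$$
The first condition fixes the units. It gives $\sum_jw_{ij}<d$ and $\mathbb E\max f\le D\sqrt{2\log q}$. Our errors have the form $\varepsilon D$, so the results are informative when the maximum has order $D$. If the groups are the edges of a $\Delta$-regular graph with equal weights, we can take $\rho=1/\Delta$.

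**Objective:** Let $V_T$ be the supremum of $\mathbb Ef(X)$ over all randomized adaptive algorithms that make at most $T$ evaluations and output $X\in[q]^D$. The optimal Bayesian simple regret is $\mathbb E\max f-V_T$.

**Local fields:** Write $f(x)=\langle g,\chi(x)\rangle$, where $g$ is a standard Gaussian vector, $\chi=\bigoplus_e\chi_e$, and $\langle\chi_e(x),\chi_e(x')\rangle=\kappa_e(x,x')$. We identify each value in $[q]$ with a basis vector of $\mathbb R^q$, and extend $\chi_e$ to a multilinear function of $(m_j)_{j\in e}$, with $m_j\in\mathbb R^q$.

Let $\Pi=I-\mathbf 1\mathbf 1^\top/q$. Define matrices with $q$ columns by
$$\Phi_{i,e}(m)u=\chi_e(m_{e\setminus i},\Pi u),\qquad \Phi_i(m)u=\bigoplus_{e\ni i}\Phi_{i,e}(m)u,$$
with zero blocks for $e\not\ni i$. The *local field* $\Phi_i(x)^\top g$ is the centered list of the $q$ values of $f$ obtained by varying $x_i$. When the $m_j$ are probability vectors,
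$$\|\chi(m)\|^2\le D,\qquad\|\Phi_{i,e}(m)\|_F^2\le qw_e,\qquad\|\Phi_i(m)\|_F^2\le q.\tag{2}$$

## 3 Message Passing on Innovations

Each variable publishes a probability vector describing its eventual value. When visited, it measures its local field, extracts the part that earlier measurements did not predict, and updates its vector.

### 3.1 Plans and their value

**Plans:** A *$K$-plan* consists of a schedule and a rule for each variable. The schedule is a sequence in which every variable is visited $K$ times. The rule for variable $i$ is a measurable map
$$X_i=\psi_i(U_i,\zeta_{i,1},\dots,\zeta_{i,K})\in[q].$$
The seeds $U_i$ are uniform on $[0,1]$, the $\zeta_{i,k}$ are $\mathcal N(0,I_q)$, and all are independent. After $k$ visits, the *message* of $i$ is
$$m_{i,k}=\mathbb E[X_i\mid U_i,\zeta_{i,1},\dots,\zeta_{i,k}].$$

**Field covariances:** For a family $m=(m_j)$ of independent random probability vectors, let $\mathcal Q_i(m)=\mathbb E[\Phi_i(m)^\top\Phi_i(m)]$. Say that $m_j'$ *refines* $m_j$ if the two can be coupled so that $\mathbb E[m_j'\mid m_j]=m_j$. Multilinearity and Jensen's inequality give
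$$\mathcal Q_i(m')\succeq\mathcal Q_i(m)\quad\text{if each }m'_j\text{ refines }m_j.\tag{3}$$
Let $Q_{i,k}$ be $\mathcal Q_i$ applied to the messages in force at the $k$-th visit to $i$, and let $Q_{i,0}=0$. By (3), $Q_{i,k}$ is nondecreasing in $k$.

**Value:** The value of a plan is
$$\mathrm{val}(\psi,Q)=\sum_{i=1}^D\sum_{k=1}^K\mathbb E\big\langle X_i,\,(Q_{i,k}-Q_{i,k-1})^{1/2}\zeta_{i,k}\big\rangle.\tag{4}$$
We write $\mathrm{MP}_K$ for its supremum over all $K$-plans. This number depends only on the prior.

### 3.2 Description of algorithm

> **Algorithm 1.** Input: a plan, $\lambda\in(0,1]$, and a positive integer $R\ge\eta^2/\lambda$.
>
> Draw the seeds. For $\ell=1,\dots,KD$, where step $\ell$ is the $k$-th visit to $i$:
>
> 1. Draw $R$ points from the product of the current messages.
> 2. At each point, evaluate $f$ with $x_i$ set to each of its $q$ values.
> 3. Average the $R$ resulting vectors and apply $\Pi$. Add independent $\mathcal N(0,\lambda I-\eta^2\Pi/R)$ noise to obtain $v_\ell$.
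> 4. Compute the GP predictive mean $\bar v_\ell$ and covariance $\Sigma_\ell$ of $v_\ell$, given $v_1,\dots,v_{\ell-1}$ and the points drawn so far.
> 5. Set $\zeta_{i,k}=\Sigma_\ell^{-1/2}(v_\ell-\bar v_\ell)$ and publish $m_{i,k}$.
>
> Return $X=(m_{i,K})_{i\le D}$.

**Complexity:** The algorithm makes $qKRD$ evaluations. Appendix A shows that the rules can be taken from a fixed finite list of lookup tables. The remaining work is GP regression, so the running time in real arithmetic is polynomial in $D$ and $R$. The plan is an input, and we do not claim that a best plan can be found efficiently for every prior.

## 4 Optimality Among All Algorithms

**Theorem 1.** *Fix $d,q\ge2$ and $\varepsilon>0$. There are $K,c,C>0$, depending only on $(d,q,\varepsilon)$, such that the following hold for every prior satisfying (1) with $\rho\le c(\log\Delta)^{-4d}$.*

*(a) With a suitable plan and parameters, Algorithm 1 makes at most $C(1+\eta^2)D$ evaluations, runs in time polynomial in that number, and has $\mathbb Ef(X)\ge\mathrm{MP}_K-\varepsilon D$.*

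*(b) Every algorithm making at most $cD/\rho$ evaluations has $\mathbb Ef(X)\le\mathrm{MP}_K+\varepsilon D$. This holds even if each evaluation may be an arbitrary noiseless linear measurement of $g$.*

*In particular,*
$$|V_T-\mathrm{MP}_K|\le\varepsilon D\qquad\text{whenever}\qquad C(1+\eta^2)D\le T\le cD/\rho.$$

The condition on $\rho$ does not involve $D$, so the theorem covers graphs of bounded degree as well as dense ones. For regular designs it gives three regimes.

**Corollary 1.** *Let $\eta=0$. Suppose that every variable lies in exactly $n$ groups, any two variables share at most one group, and $w_e\le1/n$. For $n$ large enough in terms of $(d,q,\varepsilon)$:*

1. *If $T\le\varepsilon^2D$, then $V_T\le\varepsilon D$.*
2. *If $CD\le T\le cM$, then $|V_T-\mathrm{MP}_K|\le\varepsilon D$.*
3. *If $T\ge q^dM$, then $V_T=\mathbb E\max f$.*

*Proof.* Equation (6) below and the Cauchy–Schwarz inequality give $V_T\le\sqrt{TD}$. The second claim is Theorem 1 with $\rho=1/n$ and $\Delta=dn$, since $M\le Dn$. For the third, the vectors $\chi(x)$ span a space of dimension at most $q^dM$, so that many evaluations determine $f$. ∎

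**Idea of the converse:** We reveal a small random fraction of the algorithm's output in advance. This changes the law of its observations only slightly. With $o(D/\rho)$ measurements, it also makes their combined contribution nearly linear in the output, so each variable is rewarded by its own martingale. The quadratic variation of that martingale is limited by what is already known about the variable's neighbors. A further $o(D)$ bits of side information make these limits deterministic, and each variable can then replay its martingale independently. The result is a plan. Full proofs are in Appendices A and B.

## 5 Examples at Short Length Scales

Let the groups be the edges of a $\Delta$-regular graph $G$, and take $\kappa_e(x,x')=\Delta^{-1}\mathbf 1\{x_e=x'_e\}$. This is the limit of the squared exponential kernel on a fixed $q$-point grid as the length scale tends to zero. For an ordering $\prec$ of the vertices, let $\beta_i^\prec$ be the fraction of the neighbors of $i$ that precede it. Define
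$$\omega(G)=\max_\prec\frac1D\sum_i\sqrt{\beta_i^\prec}.$$

**Theorem 2.** *For every $\varepsilon>0$ and all sufficiently large $q$, there are $c,C,\Delta_0>0$ such that, in this model with $\Delta\ge\Delta_0$, $\eta\le1$ and $CD\le T\le cM$,*
$$\left|\frac{V_T}{D\sqrt{2\log q}}-\omega(G)\right|\le\varepsilon,\qquad\left|\frac{\mathbb E\max f}{D\sqrt{2\log q}}-\frac1{\sqrt2}\right|\le\varepsilon.$$

The proof is in Appendix C. Both graphs below are triangle-free, so their edges are their maximal cliques, as in the model of [1].

**Grids:** Take the torus $\mathbb Z_n^k$, with $n\ge4$ and $\Delta=2k$, in lexicographic order. For a uniform vertex, $\beta_i^\prec$ has mean $1/2$ and variance $1/(2kn)$. Hence $\omega(G)\ge1/\sqrt2-(kn)^{-1/2}$. For large $q$ and $k$, nearly the full maximum is reached with $CD$ evaluations, where $C$ does not depend on $k$ or $n$. The treewidth is unbounded as $n$ grows.

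**Bicliques:** Take disjoint copies of $K_{\Delta,\Delta}$, which have treewidth $\Delta$. Suppose fractions $u$ and $v$ of the two sides of a copy have been placed. The next vertex contributes $\sqrt v$ or $\sqrt u$, according to its side. The function
$$\Psi(u,v)=\min(u,v)\sqrt{\max(u,v)}+\tfrac13\max(u,v)^{3/2}$$
satisfies $\partial_u\Psi\ge\sqrt v$, $\partial_v\Psi\ge\sqrt u$ and $\Psi(1,1)=4/3$. Therefore $\omega(G)\le2/3$. For large $q$ and $\Delta$, reaching any fixed fraction of the maximum above $2\sqrt2/3\approx0.943$ requires $\Omega(M)$ evaluations. The same ratio occurs for the greedy submatrix algorithm of Gamarnik and Li [19].

## 6 Conclusion

For known additive priors with many weak overlaps, the optimal value of BO is nearly constant between order $(1+\eta^2)D$ and order $D/\rho$ evaluations, and a local algorithm attains it. This value depends on the geometry of the graph, but attaining it does not require a junction tree.

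Several questions remain. We have not treated unknown graphs or the cost of finding the best plan. When the noise variance is comparable to that of $f$ itself, our algorithm no longer has a linear budget. When all groups of size $d\ge3$ are present with equal weights, the converse stops at order $D^2$ evaluations, well below $M$.

## References

[1] P. Rolland, J. Scarlett, I. Bogunovic and V. Cevher. High-dimensional Bayesian optimization via additive models with overlapping groups. *AISTATS*, 2018.

[2] K. Kandasamy, J. Schneider and B. Póczos. High dimensional Bayesian optimisation and bandits via additive models. *ICML*, 2015.

[3] T. N. Hoang, Q. M. Hoang, R. Ouyang and K. H. Low. Decentralized high-dimensional Bayesian optimization with factor graphs. *AAAI*, 2018.

[4] E. Han, I. Arora and J. Scarlett. High-dimensional Bayesian optimization via tree-structured additive models. *AAAI*, 2021.

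[5] J. Ziomek and H. Bou-Ammar. Are random decompositions all we need in high dimensional Bayesian optimisation? *ICML*, 2023.

[6] A. Bardou, P. Thiran and T. Begin. Relaxing the additivity constraints in decentralized no-regret high-dimensional Bayesian optimization. arXiv:2305.19838.

[7] K. Amin, M. Kearns and U. Syed. Graphical models for bandit problems. *UAI*, 2011.

[8] N. Srinivas, A. Krause, S. Kakade and M. Seeger. Gaussian process optimization in the bandit setting: No regret and experimental design. *ICML*, 2010.

[9] E. Subag. Following the ground states of full-RSB spherical spin glasses. *Comm. Pure Appl. Math.*, 2021.

[10] A. Montanari. Optimization of the Sherrington–Kirkpatrick Hamiltonian. *FOCS*, 2019.

[11] A. El Alaoui, A. Montanari and M. Sellke. Optimization of mean-field spin glasses. *Ann. Probab.*, 2021.

[12] B. Huang and M. Sellke. Tight Lipschitz hardness for optimizing mean field spin glasses. *FOCS*, 2022.

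[13] B. Huang and M. Sellke. Algorithmic threshold for multi-species spherical spin glasses. arXiv preprint, 2023.

[14] M. Simchowitz, A. El Alaoui and B. Recht. Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. *STOC*, 2018.

[15] A. Montanari. Estimating random variables from random sparse observations. *Eur. Trans. Telecommun.*, 2008.

[16] P. Raghavendra and N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. *SODA*, 2012.

[17] M. Talagrand. Transportation cost for Gaussian and other product measures. *Geom. Funct. Anal.*, 1996.

[18] R. Eldan. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. *Geom. Funct. Anal.*, 2013.

[19] D. Gamarnik and Q. Li. Finding a large submatrix of a Gaussian random matrix. *Ann. Statist.*, 2018.

---

# Supplementary Material

## A Analysis of the algorithm

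We prove Theorem 1(a) for any fixed $K$. Constants $C$ in this appendix depend on $(d,q,K)$. Unmarked matrix norms are operator norms. We use the standard inequality $\|A^{1/2}-B^{1/2}\|\le\|A-B\|^{1/2}$ for positive semidefinite matrices.

**Finite rules.** The value (4) depends on a rule only through the matrices $\mathbb E[m_{i,k}m_{i,k}^\top]$ and $\mathbb E[X_i\zeta_{i,k}^\top]$. Changing their entries by at most $\gamma\le1$ changes each $Q_{i,k}$ by at most $C\gamma$, and the value by at most $C\sqrt\gamma D$.

These matrices range over a bounded set, and they are continuous under convergence in probability of rules. Rules that are constant on the cells of a finite product grid are dense for this convergence. Thus a finite list of such rules, depending only on $(d,q,K,\varepsilon)$, yields a plan of value at least $\mathrm{MP}_K-\varepsilon D/2$. Its messages are table lookups. Fix this plan.

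**An exact formula.** Let $\Phi_\ell$ be $\Phi_i$ at the messages in force at step $\ell$, and let $\hat\Phi_\ell$ be the average of $\Phi_i$ over the $R$ sampled points. Then
$$v_\ell=\hat\Phi_\ell^\top g+\mathcal N(0,\lambda I),\qquad\mathbb E\|\hat\Phi_\ell-\Phi_\ell\|_F^2\le q/R.$$
The *history* consists of the seeds, the sampled points and the vectors $v_\ell$. Given the history, $g$ is Gaussian. Let $\Omega_\ell\preceq I$ be its covariance just before $v_\ell$ is seen, so that $\Sigma_\ell=\hat\Phi_\ell^\top\Omega_\ell\hat\Phi_\ell+\lambda I$.

Each innovation $\zeta_{i,k}$ is standard Gaussian and independent of the preceding history. The messages therefore have exactly the law prescribed by the plan. In particular, the conditional mean of $\chi(X)$ is $\chi$ evaluated at the current messages.

At step $\ell$, this conditional mean changes by $\Phi_\ell(m_{i,k}-m_{i,k-1})$. The conditional mean of $g$, which starts at zero, changes by $\Omega_\ell\hat\Phi_\ell\Sigma_\ell^{-1/2}\zeta_{i,k}$. Orthogonality of martingale increments gives
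$$\mathbb Ef(X)=\sum_\ell\mathbb E\langle m_{i,k}-m_{i,k-1},F_\ell\zeta_{i,k}\rangle,\qquad F_\ell=\Phi_\ell^\top\Omega_\ell\hat\Phi_\ell\Sigma_\ell^{-1/2}.$$
The value (4) is the same sum with $F_\ell$ replaced by $(Q_{i,k}-Q_{i,k-1})^{1/2}$. Since $\|\Omega_\ell\hat\Phi_\ell\Sigma_\ell^{-1/2}\|\le1$ and $\Sigma_\ell\succeq\lambda I$,
$$\|F_\ell-\Sigma_\ell^{1/2}\|\le\sqrt\lambda+\|\Phi_\ell-\hat\Phi_\ell\|.\tag{5}$$
It remains to compare $\Sigma_\ell$ with $Q_{i,k}-Q_{i,k-1}$.

**Visits to other variables.** The $\Sigma_\ell$ are the successive Schur complements of the block matrix $A=[\hat\Phi_\ell^\top\hat\Phi_{\ell'}]+\lambda I$. Form $B$ by setting to zero the blocks that join visits to different variables. Its successive Schur complements satisfy $\Sigma_\ell\preceq\Sigma'_\ell\preceq(q+1)I$, because they condition on fewer observations.

A deleted block between $i$ and $j$ has Frobenius norm at most $qw_{ij}$. Hence $\|B-A\|_F^2\le C\rho D$. Using concavity of $\log\det$ twice,
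$$\frac1{q+1}\sum_\ell\operatorname{tr}(\Sigma'_\ell-\Sigma_\ell)\le\log\frac{\det B}{\det A}\le\operatorname{tr}\big(A^{-1}(B-A)\big)\le C\lambda^{-1}\sqrt\rho\,D.$$

**Visits to the same variable.** If $\ell,\ell'$ are the $k$-th and $k'$-th visits to $i$, the martingale property gives $\mathbb E\Phi_\ell^\top\Phi_{\ell'}=Q_{i,k\wedge k'}$. Each entry of $\Phi_\ell^\top\Phi_{\ell'}$ is a sum over $e\ni i$ of terms bounded by $qw_e$. Two terms are independent when their groups meet only in $i$, so the variance is at most $C\rho$.

The submatrix of $B$ belonging to $i$ is thus within $C(\sqrt\rho+R^{-1/2})$, in expectation, of $[Q_{i,k\wedge k'}]+\lambda I$. The latter is the covariance of a Gaussian random walk observed with noise $\lambda I$. Its $k$-th Schur complement exceeds $Q_{i,k}-Q_{i,k-1}$ by between $\lambda I$ and $2\lambda I$. Schur complements are Lipschitz on symmetric matrices with spectrum in $[\lambda,qK+1]$. Consequently
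$$\frac1{KD}\sum_\ell\mathbb E\|\Sigma_\ell-(Q_{i,k}-Q_{i,k-1})\|\le2\lambda+C_\lambda(\sqrt\rho+R^{-1/2}).$$

Together with (5), this shows that $\mathbb Ef(X)$ differs from the value of the plan by at most
$$D\big(C\sqrt\lambda+C_\lambda(\rho^{1/4}+R^{-1/4})\big).$$
Choose $\lambda$ small, then $c$ small and $R_0$ large, and take $R=\max(R_0,\lceil\eta^2/\lambda\rceil)$. This proves part (a). ∎

## B Proof of the converse

Fix $\delta\in(0,1)$, and put
$$K=\lceil3q/\delta\rceil,\qquad\alpha=\rho^{1/(4d)},\qquad p=c^{1/(2d)}.$$
Constants $C$ now depend only on $(d,q)$, and constants $C_\delta$ may also depend on $\delta$. The notation $o(1)$ means a quantity that tends to zero as $c\to0$, uniformly over priors and algorithms, for fixed $(d,q,\delta)$. The hypotheses give
$$\alpha\log\Delta=o(1),\qquad p^{-d}\rho T=o(D).$$

For families of random symmetric matrices indexed by $i\in[D]$, write $A_i\lesssim B_i$ if $A_i\preceq B_i+\mathrm{slack}_i\,I$ for nonnegative variables with $\sum_i\mathbb E\,\mathrm{slack}_i=o(D)$. This relation is preserved by conditional expectations. We write $H(\cdot)$ for entropy and $I(\cdot\,;\cdot)$ for mutual information.

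### B.1 Two tools

Let $Y_1,\dots,Y_D$ be finite-valued random variables, and let $L=\lceil1/\alpha\rceil$. Draw independent sets $S_1,\dots,S_L$, each containing every index independently with probability $\alpha^2$. Draw $l$ uniformly from $\{0,\dots,L-1\}$. Write $\Xi_l=(S_1,\dots,S_l,Y_{S_1\cup\dots\cup S_l})$. We call $\Xi=(l,\Xi_l)$ a *pinning* of $Y$. It reveals each $Y_j$ with probability at most $\alpha$.

**Lemma 1 (Pinning).** *Let $W$ be finite-valued and let $\mathcal F$ be a $\sigma$-field, with $(W,Y,\mathcal F)$ independent of these draws. For every $i$,*
$$\sum_{e\ni i}w_e\,I(W;Y_{e\setminus i}\mid\mathcal F,\Xi)\le(1+\sqrt d)\,\alpha\,H(W\mid\mathcal F).$$

*Proof.* Write $h=H(W\mid\mathcal F)$. For fixed $l$, the set function $\varphi(S)=I(W;Y_S\mid\mathcal F,\Xi_l)$ is increasing and takes values in $[0,h]$. Put
$$J=\sum_{e\ni i}w_e\,\alpha^{-2|e\setminus i|}\,\mathbf 1\{e\setminus i\subseteq S_{l+1}\}.$$
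By (1), $\mathbb EJ\le1$ and $\operatorname{Var}J\le d\rho\alpha^{-2d}\le d\alpha^2$. Hence
$$\sum_{e\ni i}w_e\varphi(e\setminus i)\le\mathbb E[J\varphi(S_{l+1})]\le\mathbb E\varphi(S_{l+1})+\sqrt d\,\alpha h.$$
Now $\mathbb E\varphi(S_{l+1})=H(W\mid\mathcal F,\Xi_l)-H(W\mid\mathcal F,\Xi_{l+1})$. Its average over $l$ is at most $h/L$. ∎

The second tool converts a martingale into a rule.

**Lemma 2 (Simulation).** *Let $z_1,\dots,z_T$ be independent standard Gaussians, let $U'$ be an independent seed, and put $\mathcal G_t=\sigma(U',z_1,\dots,z_{t-1})$. Let $b_s\in\mathbb R^q$ be $\mathcal G_s$-measurable and $X\in[q]$ be $\mathcal G_{T+1}$-measurable. Let $1=t_1\le\dots\le t_{K+1}=T+1$ be stopping times. Suppose that deterministic $0=Q_0\preceq\dots\preceq Q_K$ and $\lambda\ge0$ satisfy*
$$\sum_{s<t_{k+1}}b_sb_s^\top\preceq Q_k+\lambda I\qquad(1\le k\le K).$$
*Then there is a rule $\psi$ whose $k$-th message refines $\mathbb E[X\mid\mathcal G_{t_{k+1}}]$ for $0\le k\le K$, and for which*
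$$\sum_k\mathbb E\langle\psi,(Q_k-Q_{k-1})^{1/2}\zeta_k\rangle\ge\mathbb E\Big\langle X,\sum_sz_sb_s\Big\rangle-\sqrt{q\lambda}.$$

*Proof.* The rule simulates the process. From its seed it generates $U'$, a vector $\xi_0\sim\mathcal N(0,I_q)$ and scalar standard Gaussians $\xi_1,\dots,\xi_T$, all independent. It starts with $r=\sqrt\lambda\,\xi_0$ and $\Sigma=\lambda I$.

At visit $k$, it adds $(Q_k-Q_{k-1})^{1/2}\zeta_k$ to $r$ and $Q_k-Q_{k-1}$ to $\Sigma$. Then, for $t_k\le s<t_{k+1}$, it sets
$$z_s=b_s^\top\Sigma^+r+\sqrt{1-b_s^\top\Sigma^+b_s}\;\xi_s,\qquad r\leftarrow r-z_sb_s,\qquad\Sigma\leftarrow\Sigma-b_sb_s^\top,$$
where $\Sigma^+$ is the pseudoinverse. The hypothesis gives $\Sigma\succeq b_sb_s^\top$ before each update. Thus $b_s$ lies in the range of $\Sigma$, and the square root is real.

By induction, $r\sim\mathcal N(0,\Sigma)$ given $U'$ and the $z$'s generated so far. Indeed, under this conditioning $z_s$ has variance one and covariance $b_s$ with $r$, so it is independent of $r-z_sb_s$. The decision to end a visit depends only on the conditioned variables.

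The simulated process therefore has the correct law. Let $\psi$ be its output $X$. The final $r$ has conditional mean zero, so $\mathbb E\langle X,r\rangle=0$. Since $\mathbb E\langle X,\xi_0\rangle\le\sqrt q$, the inequality follows. After $k$ visits the rule knows the simulated $\mathcal G_{t_{k+1}}$, which gives the refinement. ∎

### B.2 Linearizing the value

An algorithm with noiseless measurements can simulate noise, and it suffices to bound its value for each fixing of its internal randomness. By orthonormalizing, and adding unused coordinates to $g$ if necessary, we may assume that it measures
$$y_s=\langle g,a_s\rangle,\qquad s=1,\dots,T,$$
where the $a_s$ are orthonormal and $a_s$ is a function of $y_1,\dots,y_{s-1}$. The $y_s$ are then independent standard Gaussians, $X$ is a function of $y$, and $\mathbb E[g\mid y]=\sum_sy_sa_s$. Thus
$$\mathbb Ef(X)=\mathbb E\sum_sy_s\pi_s,\qquad\pi_s=\langle a_s,\chi(X)\rangle,\qquad\sum_s\pi_s^2\le D.\tag{6}$$

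Let $S$ contain each variable independently with probability $p$. The first piece of side information is $\Theta_0=(S,X_S)$. Put $Z_j=\mathbf 1\{j\in S\}/p-1$ and $\hat X_j=(1+Z_j)X_j$, so that $\hat X$ is determined by $\Theta_0$.

For $1\le t\le T+1$, let $\mathcal F^0_t=\sigma(\Theta_0,y_1,\dots,y_{t-1})$, and let $P_t$ project onto the span of $a_1,\dots,a_{t\wedge T}$. Define
$$b_{i,s}=\Phi_i(\hat X)^\top a_s,\qquad\Gamma_i(t)=\sum_{s\le t\wedge T}b_{i,s}b_{i,s}^\top,\qquad\mathrm{err}_i=\|P_T(\Phi_i(\hat X)-\Phi_i(X))\|_F.$$
Both $P_t$ and $\Gamma_i(t)=\Phi_i(\hat X)^\top P_t\Phi_i(\hat X)$ are $\mathcal F^0_t$-measurable. By (2),
$$\operatorname{tr}\Gamma_i(t)\le(\sqrt q+\mathrm{err}_i)^2.\tag{7}$$

**Lemma 3.** *We have $\sum_i\mathbb E\,\mathrm{err}_i^2=o(D)$. Moreover, let $\Theta$ be any finite-valued variable that determines $\Theta_0$ and has $I(\Theta;y)=o(D)$. Then there are independent standard Gaussians $z_s$, independent of $\Theta$, such that $\mathcal G_t:=\sigma(\Theta,y_{<t})=\sigma(\Theta,z_{<t})$ up to null sets, and*
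$$\mathbb Ef(X)\le\sum_i\mathbb E\Big\langle X_i,\sum_sz_sb_{i,s}\Big\rangle+o(D).$$

*Proof.* The products $Z_J=\prod_{j\in J}Z_j$ are orthogonal and independent of $y$. For $|J|\le d$ they satisfy $\mathbb EZ_J^2\le p^{-d}$. Write $a_{s,e}$ for the block of $a_s$ belonging to $e$. Then
$$(\Phi_i(\hat X)-\Phi_i(X))^\top a_s=\sum_{\emptyset\ne J\not\ni i}Z_J\sum_{e\supseteq J\cup\{i\}}\Phi_{i,e}(X)^\top a_{s,e}.$$
By (1), (2) and Cauchy–Schwarz, the inner sum has squared norm at most $q\rho\sum_{e\supseteq J\cup\{i\}}\|a_{s,e}\|^2$. Summing over $J$, $i$ and $s$ gives $\sum_i\mathbb E\,\mathrm{err}_i^2\le Cp^{-d}\rho T=o(D)$.

Next let $c_{s,J}=\sum_{e\supseteq J}\langle a_{s,e},\chi_e(X)\rangle$. The polynomial $m\mapsto\langle a_s,\chi(m)\rangle$ has value $\sum_JZ_Jc_{s,J}$ at $\hat X$. Its derivative there in direction $X-\hat X$ is $-\sum_J|J|Z_Jc_{s,J}$. Its first-order expansion around $\hat X$ therefore reads
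$$\pi_s=\pi_s^0+\sum_i\langle X_i,b_{i,s}\rangle+r_s,\qquad r_s=\sum_{|J|\ge2}(|J|-1)Z_Jc_{s,J},\tag{8}$$
where $\pi_s^0$ is bounded and $\mathcal F^0_s$-measurable. Here we used $X_i=\Pi X_i+\mathbf 1/q$. For $|J|\ge2$ we have $c_{s,J}^2\le\rho\sum_{e\supseteq J}\|a_{s,e}\|^2$. Hence $\mathbb E[r_s\mid y]=0$ and $\sum_s\mathbb Er_s^2\le Cp^{-d}\rho T=o(D)$.

The law of $y_s$ given $\mathcal G_s$ has a density. Let $z_s$ be the image of $y_s$ under the increasing map that sends this law to $\mathcal N(0,1)$. This map is almost surely invertible, and $z_s$ is independent of $\mathcal G_s$. Talagrand's inequality [17] states that the mean squared displacement of this map is at most twice the relative entropy of the law with respect to $\mathcal N(0,1)$. By the chain rule,
$$\sum_s\mathbb E(y_s-z_s)^2\le2I(\Theta;y)=o(D).$$
Since $\mathbb Ey_sr_s=0$, equation (6) and Cauchy–Schwarz give
$$\mathbb Ef(X)=\mathbb E\sum_sy_s(\pi_s-r_s)\le\mathbb E\sum_sz_s(\pi_s-r_s)+o(D).$$
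Substitute (8) and use $\mathbb Ez_s\pi^0_s=0$. ∎

### B.3 Bounding the quadratic variation

For $1\le k\le K$, let $\sigma_{i,k}$ be the first $t$ with $\operatorname{tr}\Gamma_i(t)\ge k\delta$, or $T+1$ if there is none. These are $\mathcal F^0$-stopping times.

Let $\Theta_1$ be a fresh pinning of $X$. Put $\mathcal F^1_t=\mathcal F^0_t\vee\sigma(\Theta_1)$ and $\mu_{j,t}=\mathbb E[X_j\mid\mathcal F^1_t]$. For families $x,m$ of probability vectors, define
$$\Lambda_{i,e}(x,m)=\Phi_{i,e}(m)^\top\Phi_{i,e}(x)+\Phi_{i,e}(x)^\top\Phi_{i,e}(m)-\Phi_{i,e}(m)^\top\Phi_{i,e}(m).$$
This matrix depends only on coordinates in $e\setminus i$. It is affine in each $x_j$, bounded by $Cw_e$, and $Cw_e$-Lipschitz in each $m_j$. Completing the square gives
$$\Lambda_{i,e}(x,m)\preceq\Phi_{i,e}(x)^\top\Phi_{i,e}(x).\tag{9}$$

**Lemma 4.** *For each $k$, we have $\Gamma_i(\sigma_{i,k})\lesssim\sum_{e\ni i}\Lambda_{i,e}(X,\mu_{\sigma_{i,k}})$.*

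*Proof.* Write $\sigma_i=\sigma_{i,k}$, $N_i=\Phi_i(\mu_{\sigma_i})$ and $\bar\Phi_i=\mathbb E[\Phi_i(X)\mid\mathcal F^1_{\sigma_i}]$. We show that each of
$$\text{(i) }\|P_{\sigma_i}(\Phi_i(\hat X)-\bar\Phi_i)\|_F^2,\qquad\text{(ii) }\|N_i^\top(\Phi_i(X)-\bar\Phi_i)\|_F^2,\qquad\text{(iii) }\|\bar\Phi_i-N_i\|_F^2$$
has expectation summing to $o(D)$ over $i$. Then (i) and (iii) give $\Gamma_i(\sigma_i)\lesssim N_i^\top N_i$, while (ii) and (iii) give $N_i^\top N_i\lesssim\sum_e\Lambda_{i,e}(X,\mu_{\sigma_i})$.

*(i)* By conditional Jensen, the expectation is at most $\mathbb E\,\mathrm{err}_i^2$.

*(ii)* Given $\mathcal F^1_{\sigma_i}$, each entry is a sum over $e\ni i$ of centered functions of $X_{e\setminus i}$, bounded by $Cw_e$. By Pinsker's inequality, its second moment is at most
$$C\sum_{e,e'\ni i}w_ew_{e'}\,I(X_{e\setminus i};X_{e'\setminus i}\mid\mathcal F^1_{\sigma_i})^{1/2}.$$
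This is at most $C\sqrt\alpha$ by Cauchy–Schwarz and Lemma 1, applied with $\mathcal F=\mathcal F^0_{\sigma_i}$.

*(iii)* Compare the conditional law of $X_{e\setminus i}$ with the product of its marginals. Pinsker's inequality and the chain rule bound the sum of the expectations by
$$C\sum_j\sum_{e\ni j}w_e\sum_{i\in e\setminus j}I(X_j;X_{e\setminus j}\mid\mathcal F^1_{\sigma_i}).\tag{10}$$
Lemma 1 does not apply directly, because the time $\sigma_i$ varies with $e$. We round these times to a short list.

Fix $j$, and let $n=\lceil\alpha^{-1/2}\rceil$ and $F(t)=\sum_iw_{ij}\mathbf 1\{\sigma_i\le t\}$. For $1\le r\le dn$, let $u_r$ be the first $t$ with $F(t)\ge r/n$, or $T+1$ if there is none. In particular $u_{dn}=T+1$. Let $\bar\sigma_i$ be the smallest $u_r\ge\sigma_i$. All of these are $\mathcal F^0$-stopping times, and
$$I(X_j;X_{e\setminus j}\mid\mathcal F^1_{\sigma_i})\le\big[H(X_j\mid\mathcal F^1_{\sigma_i})-H(X_j\mid\mathcal F^1_{\bar\sigma_i})\big]+\sum_rI(X_j;X_{e\setminus j}\mid\mathcal F^1_{u_r}).$$
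By Lemma 1, the last sum contributes at most $Cn\alpha$ to the $j$-th term of (10).

For the bracket, let $\iota_t\ge0$ be the expected decrease, given $\mathcal F^1_t$, in the entropy of $\mu_j$ from time $t$ to $t+1$. Then $\mathbb E\sum_t\iota_t\le\log q$, and the brackets contribute
$$C\,\mathbb E\sum_t\iota_t\sum_iw_{ij}\mathbf 1\{\sigma_i\le t<\bar\sigma_i\}.$$
Put $r=\lfloor nF(t)\rfloor$. The inner sum is at most $F(t)-F(u_r)$ if $r\ge1$, and at most $F(t)$ if $r=0$. In both cases it is below $1/n$. Thus (10) is at most $C\sqrt\alpha D$. ∎

### B.4 Making the bound deterministic

The bound in Lemma 4 involves random messages and random times. Revealing the times themselves would cost too much information, so we reveal only the local order of a few of them.

**Checkpoints.** Let $S^*$ be a fresh random set containing each variable independently with probability $\alpha$. A *checkpoint* is a pair $(i,k)$ with $i\in S^*$, and its time is $\sigma_{i,k}$. Order the checkpoints by time, breaking ties by a fixed rule. Let $\Theta_2$ consist of $S^*$ and the relative order of every two checkpoints whose variables are within graph distance four.

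Given $S^*$, this is an acyclic orientation of a graph with degrees below $2K\Delta^4$. An acyclic orientation is determined by its out-degrees, as one sees by repeatedly removing a sink. Hence
$$H(\Theta_2\mid S^*)\le\alpha DK\log(2K\Delta^4)=o(D).$$

Using only $\Theta_2$, number the checkpoints $1,\dots,n_*-1$ consistently with the revealed orders. Let $\tau(n)$ be the time of checkpoint $n$, and set $\tau(0)=1$ and $\tau(n_*)=T+1$. Let $\mathcal A_j$ and $\mathcal B_j$ consist of $0$, $n_*$, and the numbers of the checkpoints within distance one and two of $j$, respectively. Then
$$\tau\text{ is nondecreasing on each }\mathcal B_j,\qquad\mathcal A_j\subseteq\mathcal B_i\text{ whenever }i=j\text{ or }i\sim j.\tag{11}$$
Define
$$[n]_j=\max\{n'\in\mathcal A_j:n'\le n\},\qquad n_i(t)=\max\{n\in\mathcal B_i:\tau(n)\le t\},\qquad n_{i,k}=n_i(\sigma_{i,k}).$$
For $i\sim j$, (11) shows that $\tau([n_i(t)]_j)$ is the latest time at most $t$ of a checkpoint in $\mathcal A_j$.

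**Rounded messages.** Let $\gamma$ be a small multiple of $\delta$, fixed below. Say that $j$ *refreshes* at time 1, and whenever $\mu_j$ has moved by more than $\gamma$ since its last refresh. Let $\nu_{j,t}$ be the value of $\mu_j$ at the last refresh up to time $t$, rounded to a fixed finite $\gamma$-net of the simplex. Then $\|\nu_{j,t}-\mu_{j,t}\|\le2\gamma$. By orthogonality of martingale increments, the expected number of refreshes is at most $1+\gamma^{-2}$.

Put $\nu_j[n]=\nu_{j,\tau([n]_j)}$. For every $j$ and $k$, we claim that
$$\sum_iw_{ij}\,\mathbb P\big(\nu_j[n_{i,k}]\ne\nu_{j,\sigma_{i,k}}\big)\le(1+\gamma^{-2})\rho/\alpha=o(1).\tag{12}$$
A discrepancy requires a refresh time $t\le\sigma_{i,k}$ such that no checkpoint of $\mathcal A_j$ has its time in $[t,\sigma_{i,k}]$. For each refresh time $t$, list the neighbors $i$ of $j$ with $\sigma_{i,k}\ge t$ in order of time. The affected neighbors all precede the first member of $S^*$ in this list. The list is independent of $S^*$, so there are at most $1/\alpha$ of them in expectation. Each has weight at most $\rho$, which proves (12).

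**Records.** Let $\hat\Gamma_{i,k}$ be $\Gamma_i(\sigma_{i,k})$ rounded to a fixed finite $\gamma$-net in operator norm if its trace is at most $4q$, and zero otherwise. The *record* of $j$ is
$$Y_j=\big(X_j,\ (\nu_j[n])_{n\in\mathcal A_j},\ (n_{j,k},\hat\Gamma_{j,k})_{k\le K}\big).$$
Encoding the sequence $\nu_j[\cdot]$ by the list of its changes shows that $H(Y_j\mid\Theta_2)\le C_\delta\log\Delta$.

Let $\Theta_3$ be a fresh pinning of $Y$, and let $\Theta=(\Theta_0,\Theta_1,\Theta_2,\Theta_3)$. The random sets themselves carry no information about $y$, so the chain rule gives
$$I(\Theta;y)\le(p+\alpha)D\log q+H(\Theta_2\mid S^*)+C_\delta\,\alpha D\log\Delta=o(D).$$
We apply Lemma 3 with this $\Theta$ and its filtration $\mathcal G_t$.

Given $\Theta$, each $\tau(n)$ is a stopping time, and by (11)
$$m_j[n]=\mathbb E[X_j\mid\mathcal G_{\tau([n]_j)}]$$
is a martingale in $n$. Let $\bar Q_i(n)$ be $\mathcal Q_i$ applied to *independent* vectors having the conditional laws of the $m_j[n]$ given $\Theta$. This matrix is determined by $\Theta$ and has trace at most $q$. It is nondecreasing in $n$ by (3), and it changes only at elements of $\mathcal B_i$.

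**Lemma 5.** *The expected number of variables $i$ for which the following fails is $o(D)$:*
$$\Gamma_i(t)\preceq\bar Q_i(n_i(t))+2\delta I\qquad\text{for all }t.\tag{13}$$

*Proof.* Fix $k$. Lemma 4 and (12) give
$$\hat\Gamma_{i,k}\lesssim\sum_{e\ni i}\Lambda_{i,e}(X,\nu[n_{i,k}])+C\gamma I.\tag{14}$$
The $e$-th summand is a function of $\Theta$ and $(Y_j)_{j\in e}$. Take conditional expectations given $(\Theta,Y_i)$. This leaves $\hat\Gamma_{i,k}$ and $n_{i,k}$ fixed.

Let $J_e$ be the expected relative entropy of the law of $(Y_j)_{j\in e}$ given $\Theta$ with respect to the product of its marginals. Then $J_e\le\sum_{j\in e}I(Y_j;Y_{e\setminus j}\mid\Theta)$. Lemma 1 gives
$$\sum_ew_eJ_e\le C_\delta\,\alpha D\log\Delta=o(D).$$
Replace the law of $Y_{e\setminus i}$ given $(\Theta,Y_i)$ by the product of its marginals given $\Theta$. By Pinsker's inequality, the total expected error is at most $C\sum_ew_e\sqrt{J_e}=o(D)$.

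Realize this product law by taking each $Y_j$ from an independent run conditioned on $\Theta$. For fixed $n$, the vector $\nu_j[n]$ is $\mathcal G_{\tau([n]_j)}$-measurable in its own run. Since $\Lambda_{i,e}$ is affine in each $X_j$, inequality (9) gives, under the product law,
$$\sum_{e\ni i}\mathbb E\Lambda_{i,e}(X,\nu[n])=\sum_{e\ni i}\mathbb E\Lambda_{i,e}(m[n],\nu[n])\preceq\bar Q_i(n).$$
Thus (14) yields $\hat\Gamma_{i,k}\lesssim\bar Q_i(n_{i,k})+C\gamma I$.

Choose $\gamma=\delta/(2C+2)$. By (7) and Lemma 3, the expected number of variables with $\operatorname{tr}\Gamma_i(T)>4q$ is $o(D)$. Markov's inequality now shows that all but $o(D)$ variables, in expectation, satisfy
$$\Gamma_i(\sigma_{i,k})\preceq\bar Q_i(n_{i,k})+\delta I\qquad\text{for every }k\le K.$$

Consider such a variable. We have $\operatorname{tr}\Gamma_i(\sigma_{i,K})\le2q<K\delta$, so the trace never reaches $K\delta$. Given $t$, put $k=\lfloor\operatorname{tr}\Gamma_i(t)/\delta\rfloor$. If $k=0$, then $\Gamma_i(t)\preceq\delta I$. Otherwise $\sigma_{i,k}\le t$ and $\Gamma_i(t)\preceq\Gamma_i(\sigma_{i,k})+\delta I$. Monotonicity of $n_i$ and $\bar Q_i$ gives (13). ∎

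### B.5 Constructing the plan

Set $b'_{i,s}=b_{i,s}$ if the inequality in (13) holds at all times up to $s$, and $b'_{i,s}=0$ otherwise. This vector is $\mathcal G_s$-measurable. The difference $\sum_sz_s(b_{i,s}-b'_{i,s})$ vanishes unless (13) fails, and its second moment is at most $\mathbb E\operatorname{tr}\Gamma_i(T)$. By (7), Lemma 5 and Cauchy–Schwarz, replacing $b$ by $b'$ in Lemma 3 costs $o(D)$. We can therefore fix a value of $\Theta$ for which
$$\mathbb Ef(X)\le\sum_i\mathbb E\Big[\Big\langle X_i,\sum_sz_sb'_{i,s}\Big\rangle\,\Big|\,\Theta\Big]+o(D).\tag{15}$$

**Schedule.** For $1\le k\le K+1$, let $\theta_{i,k}$ be the least $n$ with $\operatorname{tr}\bar Q_i(n)\ge(k-1)\delta$, or $n_*$ if there is none. These numbers are deterministic and lie in $\mathcal B_i$, with $\theta_{i,1}=0$ and $\theta_{i,K+1}=n_*$. Schedule the visits $(i,k)$, for $k\le K$, in increasing order of $(\theta_{i,k},k,i)$.

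**Rules.** Put $Q^0_{i,k}=\bar Q_i(\theta_{i,k})$ for $k\ge1$, and $Q^0_{i,0}=0$. If $\tau(\theta_{i,k})\le s<\tau(\theta_{i,k+1})$, then (11) gives $\theta_{i,k}\le n_i(s)<\theta_{i,k+1}$. Hence $\bar Q_i(n_i(s))\preceq Q^0_{i,k}+\delta I$.

By the definition of $b'$, Lemma 2 applies to each variable with $t_k=\tau(\theta_{i,k})$ and $\lambda=3\delta$. Together with (15), it gives rules $\psi^0$ such that
$$\mathbb Ef(X)\le\mathrm{val}(\psi^0,Q^0)+\sqrt{3q\delta}\,D+o(D).\tag{16}$$

Let $Q^1$ be the actual field covariances of the plan with these rules. We claim that $Q^1\succeq Q^0$. At visit $(i,k)$, put $n=\theta_{i,k}$, and suppose a neighbor $j$ has completed $l$ visits. The schedule ensures $\theta_{j,l+1}\ge n\ge[n]_j$, so $\tau(\theta_{j,l+1})\ge\tau([n]_j)$ by (11). By Lemma 2, the message of $j$ refines $m_j[n]$. The claim follows from (3).

**Matching the covariances.** Each rule $\psi_i^0$ is itself a process of the kind in Lemma 2. Its scalar Gaussians are the coordinates of the $\zeta_{i,k}$, and its coefficient vectors are the columns of $(Q^0_{i,k}-Q^0_{i,k-1})^{1/2}$. Apply Lemma 2 with the matrices $Q^1$ and $\lambda=0$. This gives rules $\psi^1$ with
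$$\mathrm{val}(\psi^1,Q^1)\ge\mathrm{val}(\psi^0,Q^0).$$
Their messages refine those of $\psi^0$, so their field covariances satisfy $Q^2\succeq Q^1$.

Repeating this step produces a bounded nondecreasing sequence $Q^r$, which converges. Therefore
$$\mathrm{val}(\psi^r,Q^{r+1})-\mathrm{val}(\psi^r,Q^r)\to0.$$
The first term is the value of a $K$-plan, and the second is at least $\mathrm{val}(\psi^0,Q^0)$. It follows that $\mathrm{val}(\psi^0,Q^0)\le\mathrm{MP}_K$.

In (16), choose $\delta$ with $\sqrt{3q\delta}\le\varepsilon/2$, and then choose $c$ small. This proves Theorem 1(b). ∎

## C Proof of Theorem 2

By Theorem 1 with $\rho=1/\Delta$, the first claim reduces to estimating $\mathrm{MP}_K$ uniformly in $K$. In this model $Q_{i,k}=u_{i,k}\Pi$, where $u_{i,k}\in[0,1]$ is the average of $\mathbb E\|m_j\|^2$ over the neighbors $j$ of $i$ at that visit. Recall that the expected maximum of $q$ independent standard Gaussians is $(1-o(1))\sqrt{2\log q}$ as $q\to\infty$.

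**Lower bound.** Visit the variables in an order attaining $\omega(G)$, each $K$ times in a row. Let $X_i$ be the index of the largest coordinate of $\zeta_{i,1}$. Since $u_{i,1}\ge\beta_i^\prec$, the value is at least $(1-o(1))D\,\omega(G)\sqrt{2\log q}$.

**Upper bound.** Fix a plan and $\delta\in(0,1)$ with $1/\delta$ an integer. For variable $i$, put
$$W_k=\sum_{l\le k}\sqrt{u_{i,l}-u_{i,l-1}}\;\zeta_{i,l}.$$
Its contribution to (4) is $\mathbb EW_K(X_i)$, because the average coordinate of $W_K$ has mean zero.

For $a\in[q]$, let $k_a$ be the first $k\ge0$ with $m_{i,k}(a)\ge\delta$, and put $k^*=k_{X_i}\le K$. Optional stopping gives $\sum_a\mathbb P(k_a<\infty)\le1/\delta$. Hence
$$\mathbb E\big[W_K(X_i)-W_{k^*}(X_i)\big]\le\Big(\sum_a\mathbb E\big[\mathbf 1\{k_a<\infty\}(W_K(a)-W_{k_a}(a))^2\big]\Big)^{1/2}\le\delta^{-1/2}.$$

The Gaussian maximal inequality gives $\mathbb P(\max_{k:u_{i,k}\le v}W_k(a)>z\sqrt v)\le e^{-z^2/2}$. Take a union bound over $a$ and $v\in\{\delta,2\delta,\dots,1\}$. It follows that $W_k(a)\le Z\sqrt{u_{i,k}+\delta}$ for all $k$ and $a$, where $Z\ge0$ and $\mathbb P(Z>z)\le(q/\delta)e^{-z^2/2}$. Integrating this tail,
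$$\mathbb EW_K(X_i)\le\sqrt{2\log(q/\delta)}\;\mathbb E\sqrt{u_{i,k^*}+\delta}+2+\delta^{-1/2}.$$

Let $t_i$ be the position of visit $k^*$ in the schedule, with $t_i=0$ if $k^*=0$. The $t_i$ are independent. The message of $j$ just before position $\ell$ satisfies
$$\mathbb E\|m_j\|^2=\mathbb E\,m_j(X_j)\le\delta+\mathbb P(t_j<\ell).$$
Let $\beta_i$ be the fraction of neighbors $j$ with $t_j<t_i$. Then $u_{i,k^*}\le\delta+\mathbb E[\beta_i\mid t_i]$ and $\operatorname{Var}(\beta_i\mid t_i)\le1/\Delta$. Therefore
$$\mathbb E\sqrt{u_{i,k^*}+\delta}\le\mathbb E\sqrt{\beta_i}+\sqrt{2\delta}+\Delta^{-1/4}.$$
Sorting the variables by $t_i$ shows that $\sum_i\sqrt{\beta_i}\le D\,\omega(G)$. Choosing $\delta$ small, and then $q$ and $\Delta$ large, proves the upper bound.

**The maximum.** Each of the $q^D$ values of $f$ has variance $D/2$, so $\mathbb E\max f\le D\sqrt{\log q}$. Conversely,
$$\operatorname{Cov}(f(x),f(x'))=\frac1\Delta\sum_{\{i,j\}\in\mathcal E}\mathbf 1\{x_i=x'_i,\ x_j=x'_j\}\le\frac12\sum_i\mathbf 1\{x_i=x'_i\},$$
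with equality when $x=x'$. The right side is the covariance of $2^{-1/2}\sum_i\xi_{i,x_i}$ for independent standard Gaussians $\xi_{i,a}$. Slepian's inequality gives $\mathbb E\max f\ge(1-o(1))D\sqrt{\log q}$. ∎
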